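\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\proof}{\noindent\emph{Proof.}\ \ }
\newcommand{\qed}{~~$\Box$\medskip}
\newcommand{\seq}[1]{\langle #1\rangle}
\newcommand{\iv}[1]{\overline{#1}}
\newcommand{\out}{^{\mathrm{out}}}
\newcommand{\inn}{^{\mathrm{in}}}
\newcommand{\go}{\rightsquigarrow}

\begin{document}
\sloppy

\title{{\bf Pure dynamic programs for travelling salesman paths on Demidenko matrices need quartic time}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Path-TSP asks for a shortest route that leads from a city $s$ to a city $t$ and passes once through each of $n$ cities. \c{C}ela, Deineko \& Woeginger solved it on Demidenko distance matrices by an $O(n^6)$ dynamic program, and they asked whether $O(n^2)$ or at least $O(n^3)$ is attainable.

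We show that pure dynamic programming attains neither. Every fixed system of recursions that is built from minima, maxima, sums and positive multiples, and that computes the optimal length for all Demidenko matrices, performs $\Omega(n^4)$ additions, already for $s=1$ and $t=\lceil n/2\rceil$. The bound needs no unproved hypothesis, and it is matched by a program with $O(n^4)$ operations. It does not apply to algorithms that subtract or that branch on the data. We also determine exactly which paths occur as the unique optimum of a Demidenko instance.
\end{abstract}

\section{Introduction}
Many tractable cases of the travelling salesman problem (TSP) are solved in two steps. An exchange argument shows that some optimal solution has a special shape, and a dynamic program finds the best solution of that shape. Numerous examples are collected in the surveys by Gilmore, Lawler \& Shmoys~\cite{GLS} and Burkard \& al~\cite{BSurv}. We study a case in which the limits of both steps can be determined.

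The input of the \emph{Path-TSP} is a symmetric $n\times n$ distance matrix $C=(c_{ij})$ with two distinguished cities $s$ and $t$. The task is to find a shortest Hamiltonian path from $s$ to $t$. The matrix is a \emph{Demidenko matrix} if
\begin{equation}\label{eq:demi}
c_{ij}+c_{k\ell}~\le~c_{ik}+c_{j\ell}\qquad\text{for all } 1\le i<j<k<\ell\le n.
\end{equation}

\paragraph{Tours and paths on Demidenko matrices.}
Demidenko~\cite{Dem} proved that under \eqref{eq:demi} some optimal closed tour is pyramidal. Such a tour is found by a dynamic program with $O(n^2)$ operations~\cite{GLS}. For cities in convex position in the plane, a special case of \eqref{eq:demi}, the Path-TSP was solved in $O(n\log n)$ time by Garcia \& Tejel~\cite{GT} and in $O(n)$ time by Garcia, Jodra \& Tejel~\cite{GJT}.

\c{C}ela, Deineko \& Woeginger~\cite{CDW} treated the Path-TSP on arbitrary Demidenko matrices. They showed that some optimal path avoids certain \emph{forbidden pairs of arcs}, and from this they derived recursions that use only minima and sums and take $O(n^6)$ time. They posed the problem of reducing this to $O(n^2)$, or at least to $O(n^3)$.

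\paragraph{Lower bounds for dynamic programs.}
A dynamic program is called \emph{pure} if its recursions do not depend on the data and use only minima (or maxima) and sums. The corresponding formal model is the tropical circuit; see Jukna~\cite{Juk15,Juk23}. Jerrum \& Snir~\cite{JS} proved an exponential lower bound in this model for the general TSP, and Kluk \& Nederlof~\cite{KN} obtained lower bounds for the TSP on graphs of bounded pathwidth. Jukna \& Seiwert~\cite{JuSe} treated approximating programs. Hertrich \& Stargalla~\cite{HS} proved exponential bounds, for instance for optimal arborescences, when multiplication by positive constants is also allowed.

These results concern programs that have to work for all non-negative weights on the underlying graph. A program for Demidenko matrices may behave arbitrarily outside the cone \eqref{eq:demi}. It may ignore most Hamiltonian paths, and it may minimize over edge sets that are not paths at all, as long as they never undercut the optimum. So the known bounds do not carry over.

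We keep the classical scheme of~\cite{JS}, which is to bound the fraction of solutions that a single addition can serve. Our passage to very large weights in Section~\ref{sec:lower} adapts the lower envelopes of~\cite{JS,Juk15} and the removal of constants in~\cite{JuSe}. The new ingredients are a direction in which this passage stays inside the Demidenko cone, a family of hard paths, and the probability estimate for that family.

\paragraph{Contribution and organization of the paper.}
We answer the question of~\cite{CDW} in the negative for pure dynamic programs. Let $s<t$ and
\begin{equation}\label{eq:m}
m~=~\min\bigl\{\,t-s,\ \max\{s-1,\,n-t\}\,\bigr\}.
\end{equation}
Our main result, Theorem~\ref{th:lower}, states that every pure dynamic program for the Path-TSP on Demidenko matrices performs $\Omega(m^4)$ additions. This remains true if minima, maxima, real constants and multiplications by positive constants are all free of charge, and if the program only has to be correct on metric Demidenko matrices. The bound is $\Omega(n^4)$ for $s=1$ and $t=\lceil n/2\rceil$. More generally, $m\ge\varepsilon n$ holds for all but an $O(\varepsilon)$ fraction of the pairs $(s,t)$.

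A rearrangement of the recursions of~\cite{CDW} shows that $O(n^4)$ operations always suffice. Hence, on Demidenko matrices, the worst-case cost of pure dynamic programming is $\Theta(n^4)$ for paths, against $O(n^2)$ for tours.

Section~\ref{sec:def} fixes the notation and the model. Section~\ref{sec:spiral} shows that every path without forbidden pairs is the unique optimum for some Demidenko matrix, so that the structural result of~\cite{CDW} cannot be sharpened. Section~\ref{sec:family} constructs and analyzes the hard family. Section~\ref{sec:lower} derives the lower bound, and Section~\ref{sec:upper} gives the matching program. Section~\ref{sec:final} discusses the scope of the results.

\section{Definitions, notations and preliminaries}
\label{sec:def}
Throughout, the cities $s<t$ are fixed. As in~\cite{CDW}, we write $\iv{a,b}$ for the \emph{interval} $\{a,a+1,\ldots,b\}$.

\subsection{Paths and runs}
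A \emph{path} $\tau=\seq{\tau_1,\ldots,\tau_q}$ is a sequence of distinct cities. Its \emph{arcs} are the ordered pairs $(\tau_i,\tau_{i+1})$, and the corresponding unordered pairs form its edge set $E(\tau)$. Its length is $C(\tau)=\sum_{e\in E(\tau)}c_e$. An \emph{$(s,t)$-TSP-path} leads from $s$ to $t$ through all $n$ cities. A set of cities is a \emph{prefix set} (\emph{suffix set}) of $\tau$ if it is the set of cities of an initial (final) subpath.

A path is \emph{$\nu$-pyramidal} if it first decreases and then increases, and \emph{$\lambda$-pyramidal} if it first increases and then decreases. Either phase may be empty. Two arcs $(i,i')$ and $(j,j')$ form a \emph{forbidden pair} if $i<j<i'<j'$ or $i>j>i'>j'$.

An $(s,t)$-TSP-path splits into maximal monotone subpaths $R_1,\ldots,R_r$, called its \emph{runs}. The run $R_j$ leads from a city $z_{j-1}$ to a city $z_j$, and we call $z_0=s,z_1,\ldots,z_r=t$ the \emph{turning cities}. The \emph{span} $I_j$ of $R_j$ is the interval with the ends $z_{j-1}$ and $z_j$. We also put $I_0=\{s\}$ and $I_{r+1}=\{t\}$.

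\subsection{Classes of matrices}
We ignore diagonal entries and view a symmetric matrix as a point of $\mathbb{R}^{\binom n2}$. A matrix is \emph{metric} if it is non-negative and satisfies the triangle inequalities. The Demidenko matrices form a convex cone, which is invariant under reversing the numbering of the cities. We will use four standard members of this cone.

\begin{observation}\label{ob:mat}
The following are Demidenko matrices.
\begin{itemize}
\item[(a)] The matrix with entries $|i-j|$. It satisfies \eqref{eq:demi} with slack at least $2$.
\item[(b)] The cut matrix of an interval $I$, with entry $1$ if exactly one of $i,j$ lies in $I$ and entry $0$ otherwise.
\item[(c)] Every sum matrix, with entries $\alpha_i+\alpha_j$.
\item[(d)] The matrix with entry $-1$ on one edge $\{p,p+1\}$ and entry $0$ elsewhere.
\end{itemize}
\end{observation}
\proof
In (a) the slack is $2(k-j)$. In (b) the two sides of \eqref{eq:demi} are equal unless $I$ contains exactly two of the four cities. These two are then consecutive among the four, so the right-hand side equals $2$. In (c) the two sides are equal. In (d) the edge $\{p,p+1\}$ never occurs on the right-hand side.
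\qed

The only result that our proofs take from the literature is the following one.

\begin{lemma}[\c{C}ela, Deineko \& Woeginger {\cite[Lemma 3.2]{CDW}}]\label{le:cdw}
For every Demidenko matrix, at least one shortest $(s,t)$-TSP-path is free of forbidden pairs.
\end{lemma}

\subsection{Pure dynamic programs}
\begin{definition}\label{def:dp}
A \emph{pure dynamic program} is a finite sequence of \emph{gates}. Each gate is a variable $c_{ij}$, a real constant, or one of
\[ \min\{g_1,g_2\},\qquad \max\{g_1,g_2\},\qquad g_1+g_2,\qquad \mu\cdot g_1, \]
where $g_1,g_2$ are earlier gates and $\mu$ is a positive real number. The value of a gate $g$ on a matrix $C$ is denoted by $g(C)$. The program \emph{solves the Path-TSP} on a class of matrices if, on each matrix of the class, the value of the last gate is the length of a shortest $(s,t)$-TSP-path.
\end{definition}

The program may depend in any way on $n$, $s$ and $t$, but not on $C$. Recursions like those of~\cite{CDW} are brought into this form by writing out all table entries. The definition is more generous than the usual tropical circuit, which has only minima and sums.

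\section{Forbidden pairs of arcs and uniquely optimal paths}
\label{sec:spiral}
In this section we determine the paths that an algorithm cannot afford to ignore. They wind outwards from $s$ and then inwards towards $t$.

\begin{definition}\label{def:spiral}
An $(s,t)$-TSP-path with $r$ runs is a \emph{spiral} if there is an index $h\in\iv{1,r}$ such that
\begin{itemize}
\item[(S1)] $I_0\subsetneq I_1\subsetneq\cdots\subsetneq I_h\supsetneq\cdots\supsetneq I_r\supsetneq I_{r+1}$ and $I_{h-1}\cap I_{h+1}=\emptyset$;
\item[(S2)] $I_j$ is a prefix set for $j<h$ and a suffix set for $j>h$.
\end{itemize}
\end{definition}

The next lemma recasts the structural findings of~\cite[Sections 3 and 5]{CDW} in the form that we need.

\begin{lemma}\label{le:spiral}
Every $(s,t)$-TSP-path without forbidden pairs is a spiral.
\end{lemma}
\proof
We start with the following property.
\begin{itemize}
\item[$(*)$] If two different runs have the same direction and their spans meet, then one of them lies strictly between the ends of a single arc of the other.
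\end{itemize}
Indeed, the two runs have no city in common. So the smallest city of one of them, say $R'$, lies strictly between the ends of an arc of the other. An arc of $R'$ that leaves or enters this range would create a forbidden pair. This proves $(*)$.

The spans $I_j$ and $I_{j+1}$ extend to the same side of their common end $z_j$, so one of them strictly contains the other. Suppose that $I_{j-1}\supsetneq I_j\subsetneq I_{j+1}$ for some $1<j<r$. Then $I_{j-1}$ and $I_{j+1}$ extend $I_j$ in opposite directions. They meet and neither contains the other, contrary to $(*)$. This gives the chain in (S1), and hence $I_h=\iv{1,n}$.

Now $z_{h-1}\notin I_{h+1}$ and $z_h\notin I_{h-1}$. This shows $I_{h-1}\cap I_{h+1}=\emptyset$ if $h=1$ or $h=r$. Otherwise one of the runs $R_{h-1}$ and $R_{h+1}$ contains city $1$ and the other contains city $n$. Neither can lie strictly between the ends of an arc, so their spans are disjoint by $(*)$.

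For (S2), let $h<j\le r$. The interval $I_j$ contains the runs $R_j,\ldots,R_r$. It avoids the runs $R_i$ with $i<h$, as these lie in $I_{h-1}$. It also avoids $R_i$ for $h\le i\le j-2$, because $I_j\subseteq I_{i+2}$ and, by $(*)$, $I_{i+2}$ lies strictly between two successive cities of $R_i$. Finally, the cities of $R_{j-1}$ in $I_j$ form a final part of that run. So $I_j$ is a suffix set. The case $1\le j<h$ is symmetric, and the cases $j=0$ and $j=r+1$ are trivial.
\qed

\begin{lemma}\label{le:open}
For every spiral $\tau$ there is a non-empty bounded open set $U_\tau\subseteq\mathbb{R}^{\binom n2}$ of Demidenko matrices for which $\tau$ is the only shortest $(s,t)$-TSP-path.
\end{lemma}
\proof
Let $C'$ be the matrix $(|i-j|)$ plus $n^2$ times the sum of the cut matrices of the $r-1$ intervals $I_j$ with $j\in\iv{1,r}\setminus\{h\}$. By (S2),
\[ C'(\tau)=(r-1)n^2+Z,\qquad\text{where } Z=\sum_{j=1}^r|z_j-z_{j-1}|<n^2. \]
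We claim that $C'(\sigma)\ge C'(\tau)$ for every $(s,t)$-TSP-path $\sigma$. Each of the $r-1$ intervals contains exactly one of $s$ and $t$, so $\sigma$ crosses each of the cuts. If it crosses one of them more than once, then $C'(\sigma)\ge rn^2$ and we are done.

Otherwise the intervals $I_j$ are prefix sets of $\sigma$ for $j<h$ and suffix sets of $\sigma$ for $j>h$. For $j\le h$ the prefix set $I_{j-1}$ contains $z_{j-1}$ but not $z_j$. For $j\ge h$ the suffix set $I_{j+1}$ contains $z_j$ but not $z_{j-1}$. So $\sigma$ visits $z_0,\ldots,z_r$ in this order, and its length under $(|i-j|)$ is at least $Z$. This proves the claim.

Now lower the entries of $C'$ on the edges of $\tau$ by $1/2$. Then $\tau$ is the only optimum, and by Observation~\ref{ob:mat}(a),(b) all inequalities \eqref{eq:demi} hold with slack at least $1$. A small open ball around this matrix serves as $U_\tau$.
\qed

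Lemmas~\ref{le:spiral}, \ref{le:open} and~\ref{le:cdw} form a cycle of implications, which proves the following theorem.

\begin{theorem}\label{th:char}
For an $(s,t)$-TSP-path $\tau$ the following are equivalent: (i)~$\tau$ has no forbidden pair; (ii)~$\tau$ is a spiral; (iii)~$\tau$ is the only shortest $(s,t)$-TSP-path for some Demidenko matrix.
\end{theorem}

\section{A family of spirals that is hard to colour}
\label{sec:family}
In this section we assume that $m=\min\{t-s,\,n-t\}\ge33$. We construct a family of spirals such that any fixed $3$-colouring of the cities fits only an $O(m^{-4})$ fraction of them, in a sense defined below. In Section~\ref{sec:lower} each addition of a dynamic program will supply one colouring.

\paragraph{Windows and layers.}
Put $k=\lfloor\sqrt{m/33}\rfloor$, $K=4k$, and
\[ N_j=\lceil 4k^2/j^2\rceil\quad\text{for } j\in\iv{1,k},\qquad\text{so that } N_1\ge\cdots\ge N_k=4. \]
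We choose pairwise disjoint edges of the form $\{p,p+1\}$, called \emph{links}, and group them into \emph{windows} $W_1,\ldots,W_K$ according to the following rules.
\begin{itemize}
\item The windows with odd index lie in $\iv{t+2,n-1}$, and those with even index lie in $\iv{s+2,t-1}$.
\item All links of $W_{i+2}$ are closer to $t$ than all links of $W_i$.
\item For $j\in\iv{1,k}$, the $j$-th \emph{inner layer} is the pair $(W_{2k+2j-1},W_{2k+2j})$, and the $j$-th \emph{outer layer} is the pair $(W_{2k-2j+1},W_{2k-2j+2})$. Each of these four windows has $N_j$ links.
\end{itemize}
There is enough room, since the number of cities needed on each side of $t$ is
\[ 4\sum_{j=1}^kN_j~\le~16k^2\cdot\frac{\pi^2}{6}+4k~\le~31k^2~\le~m-2. \]
For a link $e$, let $e\inn$ be its city closer to $t$ and let $e\out$ be its other city.

\paragraph{The paths.}
In each window $W_i$ \emph{select} two different links. Call them $x_i$ and $y_i$, where $y_i$ is the one closer to $t$. Put $y_{-1}\inn=n$ and $y_0\inn=s+1$. Let $a\go b$ denote the monotone path from $a$ to $b$ through all cities in between. The selection defines
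\begin{align}
B_i&=\seq{\,y_i\out\go x_i\inn,\ \ y_{i-2}\inn\go x_i\out\,}\qquad\text{for } i\in\iv{1,K},\nonumber\\
\tau&=\seq{\,s\go1,\ \ B_1,\ B_2,\ \ldots,\ B_K,\ \ t+1\go y_{K-1}\inn,\ \ y_K\inn\go t\,}.\label{eq:tau}
\end{align}
Let $\mathcal F$ be the family of all these paths. The selected links are exactly the links missing from $\tau$, so $\tau$ determines the selection. As a miniature of the pattern, take $s=1$, $t=7$, $n=13$ and only two windows, with $x_1=\{11,12\}$, $y_1=\{9,10\}$, $x_2=\{3,4\}$ and $y_2=\{5,6\}$. This gives
\[ \seq{1,\ \ 10,11,13,12,\ \ 5,4,2,3,\ \ 8,9,\ \ 6,7}. \]

Let $F$ be the set of all edges $\{p,p+1\}$ other than the links, $\{s,s+1\}$ and $\{t,t+1\}$. This set does not depend on the selection.

\begin{claim}\label{cl:family}
Every $\tau\in\mathcal F$ is a spiral with $F\subseteq E(\tau)$, and the edges in $M(\tau):=E(\tau)\setminus F$ form a matching.
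\end{claim}
\proof
The block $B_i$ visits exactly the interval with the ends $y_{i-2}\inn$ and $y_i\out$. Hence $\tau$ is an $(s,t)$-TSP-path. Its turning cities are
\[ s,\ \ 1,\ \ y_{-1}\inn=n,\ \ y_0\inn=s+1,\ \ y_1\inn,\ \ldots,\ y_K\inn,\ \ t, \]
where the first two coincide if $s=1$. Let $R_h$ be the run from $1$ to $n$. Then $I_{h-1}=\iv{1,s}$ is a prefix set and is disjoint from $I_{h+1}=\iv{s+1,n}$. For $i\in\iv{1,K}$, the span $I_{h+i}$ has the ends $y_{i-2}\inn$ and $y_{i-1}\inn$, and it consists of the cities visited from $B_i$ onwards. The span $I_{h+K+1}$ consists of the last two pieces of \eqref{eq:tau}, and $I_{h+K+2}$ of the last piece. So $\tau$ is a spiral.

The monotone pieces $a\go b$ of $\tau$ together contain exactly the edges of $F$ and the unselected links. The remaining edges of $\tau$, which we call \emph{jumps}, are
\begin{equation}\label{eq:jumps}
\{x_i\out,y_{i+1}\out\}\ \text{ for } i\in\iv{1,K-1},\qquad \{y_{i-2}\inn,x_i\inn\}\ \text{ for } i\in\iv{1,K},
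\end{equation}
together with $\{1,y_1\out\}$, $\{x_K\out,t+1\}$ and $\{y_{K-1}\inn,y_K\inn\}$. The jumps cover the cities of the selected links and the cities $1,s+1,t+1,n$ once each, and no other city. So they form a matching together with the unselected links.
\qed

\paragraph{Colourings.}
A \emph{colouring} is a map $\chi:\iv{1,n}\to\{1,2,3\}$. A link is \emph{split} if its two cities get different colours; otherwise we speak of the colour of the link. For $\tau\in\mathcal F$ and $i\in\iv{1,K-1}$ consider the set of colours
\[ \Phi_i=\{\chi(x_i\out),\ \chi(y_i\inn),\ \chi(x_{i+1}\inn)\}. \]
The three cities that define $\Phi_{2k}$ lie on three different jumps, namely
\[ \{x_{2k}\out,y_{2k+1}\out\},\qquad \{y_{2k}\inn,x_{2k+2}\inn\},\qquad \{y_{2k-1}\inn,x_{2k+1}\inn\}. \]
We call these the \emph{central jumps} of $\tau$.

\begin{definition}
A colouring \emph{fits} $\tau\in\mathcal F$ if every edge of $M(\tau)$ joins two cities of the same colour, and the three central jumps get three different colours.
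\end{definition}

Here is the idea of the analysis. The selected links and the jumps \eqref{eq:jumps} form three interwoven strands, and a fitting colouring gives them three different colours in the middle. A fixed colouring is unlikely to keep random strands apart over many layers. To give all three strands one colour, it has to split two selected links in each direction. So it must predict four selected links, and it must do so near the middle, where the windows are large.

\begin{claim}\label{cl:fit}
If $\chi$ fits $\tau$, then the following statements hold.
\begin{itemize}
\item[(i)] Every split link is selected.
\item[(ii)] For $i\in\iv{2,K-1}$, the sizes of $\Phi_{i-1}$ and $\Phi_i$ differ by at most the number of split links in $W_i$.
\item[(iii)] Suppose that $W_i$ and $W_{i+1}$ contain no split link and that $|\Phi_i|\ge2$. If $x_i$ and $y_i$ have the same colour, then exactly one of $x_{i+1}$ and $y_{i+1}$ has this colour.
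\end{itemize}
\end{claim}
\proof
Unselected links belong to $M(\tau)$, which gives (i). By following the jumps \eqref{eq:jumps} at $x_{i-1}\out$ and at $y_{i-1}\inn$ we get
\[ \Phi_{i-1}=\{\chi(x_i\inn),\ \chi(y_i\out),\ \chi(x_{i+1}\inn)\}. \]
This list differs from the list that defines $\Phi_i$ in one position for each split link among $x_i,y_i$, which gives (ii). In (iii), the link $y_{i+1}$ has the colour of $x_i$ by \eqref{eq:jumps}, while $x_{i+1}$ has another colour because $|\Phi_i|\ge2$.
\qed

\begin{lemma}\label{le:prob}
Let $\gamma=\max\{d^4(17/18)^{d-2}: d=1,2,\ldots\}$, which is a finite constant. Every colouring fits at most $\gamma^2k^{-8}\,|\mathcal F|$ paths of $\mathcal F$.
\end{lemma}
\proof
Fix $\chi$ and choose $\tau\in\mathcal F$ uniformly at random. This amounts to selecting a uniformly random pair of links in each window, independently.

A layer $(W_i,W_{i+1})$ is \emph{clean} if it contains no split link. A clean layer \emph{fails} if $x_i$ and $y_i$ have the same colour and the number of links of this colour among $x_{i+1},y_{i+1}$ is $0$ or $2$. We first show that a clean layer fails with probability at least $1/18$. Let $N\ge4$ be the size of its windows. Among any four links, at least one of the six pairs has equal colours. By averaging, $x_i$ and $y_i$ have the same colour with probability at least $1/6$. If $W_{i+1}$ has $a$ links of this colour, then exactly one of them is selected with probability
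\[ a(N-a)\Big/\binom N2~\le~\frac{N}{2(N-1)}~\le~\frac23. \]
So the layer fails with probability at least $\frac16\cdot\frac13$.

Now consider the inner layers. Let $d$ be the smallest index such that the inner layers $1,\ldots,d$ together contain at least two split links, and let $d=k$ if there is no such index. The number $d$ depends only on $\chi$. Let $\mathcal E\inn$ be the event that
\begin{itemize}
\item[(a)] no clean inner layer with index $j<d$ fails, and
\item[(b)] all split links in the inner layers $1,\ldots,d$ are selected.
\end{itemize}

We claim that $\mathcal E\inn$ occurs whenever $\chi$ fits $\tau$. Part (b) is Claim~\ref{cl:fit}(i). For (a), let $j<d$ and $i=2k+2j-1$. The windows $W_{2k+1},\ldots,W_i$ contain at most one split link. Since $|\Phi_{2k}|=3$, Claim~\ref{cl:fit}(ii) yields $|\Phi_i|\ge2$. If the $j$-th inner layer is clean, then by Claim~\ref{cl:fit}(iii) it does not fail.

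At least $d-2$ of the first $d-1$ inner layers are clean, so (a) has probability at most $(17/18)^{d-2}$. The probability of (b) is at most $16/N_d^2$. Indeed, if the layers $1,\ldots,d$ contain two split links, then these lie in one or two windows of size at least $N_d$, and both are selected with probability at most $(2/N_d)^2$. Otherwise $d=k$, and the bound equals $1$. The events (a) and (b) depend on disjoint sets of windows, and therefore
\[ \Pr(\mathcal E\inn)~\le~\Bigl(\frac{17}{18}\Bigr)^{d-2}\frac{16}{N_d^2}~\le~\Bigl(\frac{17}{18}\Bigr)^{d-2}\frac{d^4}{k^4}~\le~\frac{\gamma}{k^4}. \]

Define $\mathcal E\out$ in the same way from the outer layers. It obeys the same bound. It also occurs whenever $\chi$ fits $\tau$: for the $j$-th outer layer take $i=2k-2j+1$, and apply Claim~\ref{cl:fit}(ii) to the windows $W_{2k},W_{2k-1},\ldots,W_{i+1}$, which all belong to the outer layers $1,\ldots,j$. Since $\mathcal E\inn$ and $\mathcal E\out$ are independent, $\chi$ fits $\tau$ with probability at most $\gamma^2/k^8$.
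\qed

\section{The lower bound for pure dynamic programs}
\label{sec:lower}
We now connect colourings with computations. The difficulty is that one gate may represent very different sets of edges on different inputs. We overcome it by adding a huge generic matrix to the input. This matrix keeps the paths of $\mathcal F$ optimal, but it forces each gate to touch a fixed set of cities with its edges outside $F$.

\begin{lemma}\label{le:gates}
In the setting of Section~\ref{sec:family}, consider a pure dynamic program that solves the Path-TSP on all metric Demidenko matrices. Then one can assign a colouring to each addition gate such that every $\tau\in\mathcal F$ is fitted by at least one of these colourings.
\end{lemma}
\proof
A \emph{resolution} of the program replaces each minimum gate and each maximum gate by one of its two operands. It turns every gate into an affine function
\[ f(C)=f_0+\sum_e f[e]\,c_e\qquad\text{with all } f[e]\ge0. \]
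Let $\mathcal L$ be the finite set of functions that arise from some gate in some resolution. The \emph{profile} of $f$ consists of the numbers $f[e]$ for $e\in F$ and the numbers $\deg_f(v)=\sum_{e\ni v}f[e]$ for all cities $v$. Let $S(f)$ be the set of cities that lie on some edge $e\notin F$ with $f[e]>0$. The profile determines $S(f)$, since $v\in S(f)$ holds if and only if $\deg_f(v)>\sum_{e\in F,\,e\ni v}f[e]$.

\smallskip
\emph{Step 1: a generic matrix.}
For numbers $\alpha_v\in(1,2)$, $v\in\iv{1,n}$, and $\beta_e\in(0,1)$, $e\in F$, let $A$ be the matrix with entries
\[ a_{ij}=\alpha_i+\alpha_j-\beta_{\{i,j\}},\qquad\text{where } \beta_e=0 \text{ for } e\notin F. \]
It is a Demidenko matrix by Observation~\ref{ob:mat}(c),(d). Its entries are positive, and it satisfies all triangle inequalities strictly. The numbers $\alpha_v$ contribute the same amount to all $(s,t)$-TSP-paths, and every $\tau\in\mathcal F$ contains $F$. So every $\tau\in\mathcal F$ is optimal for $A$.

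For $f\in\mathcal L$, the number
\[ f\cdot A~:=~\sum_ef[e]\,a_e~=~\sum_v\alpha_v\deg_f(v)-\sum_{e\in F}\beta_e\,f[e] \]
depends only on the profile of $f$. We choose $(\alpha,\beta)$ outside finitely many hyperplanes, so that different profiles of functions in $\mathcal L$ give different numbers. Then
\begin{equation}\label{eq:generic}
f\cdot A=f'\cdot A\quad\text{implies}\quad S(f)=S(f')\qquad\text{for all } f,f'\in\mathcal L.
\end{equation}

\smallskip
\emph{Step 2: the colourings.}
Let $w(g)$ be the value that gate $g$ takes on $A$ after all constant gates have been set to zero. Put $S_g=S(f)$, where $f\in\mathcal L$ is any function with $f\cdot A=w(g)$; if there is none, put $S_g=\emptyset$. This is well defined by \eqref{eq:generic}. To an addition gate $g=g_1+g_2$ we assign the colouring $\chi_g$ that has colour $1$ on $S_{g_1}$, colour $2$ on $S_{g_2}\setminus S_{g_1}$, and colour $3$ elsewhere.

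\smallskip
\emph{Step 3: the scale.}
Let $U$ be the union of the sets $U_\tau$ from Lemma~\ref{le:open} over all $\tau\in\mathcal F$. There is a number $\Delta$ such that
\[ |g(C+\theta A)-\theta\,w(g)|~\le~\Delta\qquad\text{for all gates } g, \text{ all } C\in U, \text{ and all } \theta>0. \]
Indeed, such a bound holds for constants, and it holds for variables because $U$ is bounded. If two operands have the bounds $\Delta_1$ and $\Delta_2$, then their minimum, maximum and sum have the bound $\Delta_1+\Delta_2$, and $\mu$ times the first has the bound $\mu\Delta_1$. We take the largest of the finitely many bounds obtained in this way.

Fix $\theta$ so large that all matrices in $U+\theta A$ are metric, and that $\theta\,|w(g)-w(g')|>2\Delta$ whenever $w(g)\ne w(g')$. Then
\begin{equation}\label{eq:equal}
g(D)=g'(D)\ \text{ for some } D\in U+\theta A\quad\text{implies}\quad w(g)=w(g').
\end{equation}

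\smallskip
\emph{Step 4: the computation of one path.}
Let $\tau\in\mathcal F$. The open set $U_\tau+\theta A$ consists of metric Demidenko matrices for which $\tau$ is optimal. By avoiding finitely many hyperplanes, we find a matrix $D$ in this set such that $f(D)=D(\tau)$ with $f\in\mathcal L$ is only possible if $f$ is the function $C\mapsto C(\tau)$.

Resolve each minimum gate and each maximum gate by an operand that has the same value on $D$. Let $f_g\in\mathcal L$ be the resulting function at gate $g$. Induction along the program gives
\[ f_g(D)=g(D)\qquad\text{and}\qquad f_g\cdot A=w(g). \]
For the second identity at a minimum or maximum gate we use \eqref{eq:equal}; all other cases are immediate. It follows that $S(f_g)=S_g$ for every gate $g$. Since the program is correct on $D$, the function at the last gate is $C\mapsto C(\tau)$.

Let $E_g=\{e: f_g[e]>0\}$. Consider the earliest gate $g$ for which $E_g\subseteq E(\tau)$ and $E_g$ contains at least two central jumps of $\tau$. It exists, since the last gate qualifies. It is not a variable or a constant. It is not a minimum, a maximum or a multiple either, because then an earlier gate would have the same edge set. Hence $g=g_1+g_2$.

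As coefficients are non-negative, $E_g=E_{g_1}\cup E_{g_2}$. By the choice of $g$, each of $E_{g_1}$ and $E_{g_2}$ contains at most one central jump. So one central jump lies only in $E_{g_1}$, another lies only in $E_{g_2}$, and the third lies in neither set.

For $i=1,2$, the set $S_{g_i}=S(f_{g_i})$ is the union of the edges in $E_{g_i}\cap M(\tau)$. Since $M(\tau)$ is a matching, an edge of $M(\tau)$ has both cities in $S_{g_i}$ if it belongs to $E_{g_i}$, and no city in $S_{g_i}$ otherwise. Hence $\chi_g$ is constant on every edge of $M(\tau)$, and it gives the colours $1,2,3$ to the central jumps. So $\chi_g$ fits $\tau$.
\qed

\begin{theorem}\label{th:lower}
There is an absolute constant $\kappa>0$ with the following property. Let $1\le s<t\le n$, and suppose that $m=\min\{t-s,\max\{s-1,n-t\}\}$ is at least $33$. Then every pure dynamic program that solves the Path-TSP from $s$ to $t$ on all metric $n\times n$ Demidenko matrices has at least $\kappa m^4$ addition gates.
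\end{theorem}
\proof
Reversing the numbering of the cities and the direction of travel exchanges $s-1$ and $n-t$. So we may assume that $n-t\ge s-1$, which is the setting of Section~\ref{sec:family}. By Lemmas~\ref{le:prob} and~\ref{le:gates}, the program has at least $k^8/\gamma^2$ addition gates. Since $k\ge\frac12\sqrt{m/33}$, we may take $\kappa=132^{-4}\gamma^{-2}$.
\qed

\section{A matching dynamic program}
\label{sec:upper}
It remains to show that the exponent $4$ is the right one. We follow~\cite{CDW} in assembling the path from pyramidal pieces. We save time by minimizing over the two ends of a connecting edge one after the other, and by sharing the tables between all ways of dividing the cities into a part around $s$ and a part around $t$.

For $a\le u,v$, let $V_a(u,v)=V_a(v,u)$ be the length of a shortest $\nu$-pyramidal path from $u$ to $v$ that visits exactly $\iv{a,\max\{u,v\}}$. In particular $V_a(a,a)=0$, and $V_a(u,u)=\infty$ for $u>a$. The largest city of such a path is one of its ends. Removing this city gives, for $u<v$,
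\[
V_a(u,v)=\begin{cases}
V_a(u,v-1)+c_{v-1,v}&\text{if } u<v-1,\\
\min\{V_a(u,p)+c_{pv}: p\in\iv{a,u}\}&\text{if } u=v-1.
\end{cases}
\]
So all these values are computed with $O(n^3)$ operations. The same holds for the mirrored quantities $\Lambda_b(u,v)$, which refer to $\lambda$-pyramidal paths through $\iv{\min\{u,v\},b}$.

For $a\le t\le b$ we define quantities $G_t(a,b,u)$ with $u\in\iv{a,b}$ and $H_t(a,b,v)$ with $v\notin\iv{a,b}$. Let $G_t(t,t,t)=0$, let $G_t(a,b,t)=\infty$ for $a<b$, and let
\begin{align}
H_t(a,b,v)&=\min_{u\in\iv{a,b}}\ \bigl\{c_{vu}+G_t(a,b,u)\bigr\},\label{eq:H}\\
G_t(a,b,u)&=\min_{v\in\iv{a,t-1}}\bigl\{V_a(u,v)+H_t(\max\{u,v\}+1,b,v)\bigr\}\quad\text{if } u<t,\label{eq:GL}\\
G_t(a,b,u)&=\min_{v\in\iv{t+1,b}}\bigl\{\Lambda_b(u,v)+H_t(a,\min\{u,v\}-1,v)\bigr\}\quad\text{if } u>t.\label{eq:GR}
\end{align}
Define $G_s$ and $H_s$ in the same way, with $s$ in place of $t$. The output is
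\begin{equation}\label{eq:out}
\min\bigl\{G_s(1,p,v)+H_t(p+1,n,v):\ p\in\iv{s,t-1},\ v\in\iv{1,p}\bigr\}.
\end{equation}

\begin{theorem}\label{th:upper}
For all $s<t$, the Path-TSP on $n\times n$ Demidenko matrices is solved by a pure dynamic program with $O(n^4)$ gates whose only operations are minima and sums.
\end{theorem}
\proof
We evaluate the tables by increasing $b-a$. There are $O(n^3)$ entries, each a minimum of $O(n)$ sums. Whether a term is infinite depends only on its indices, so the infinite terms can be deleted beforehand.

By induction, a finite value $G_t(a,b,u)$ is the length of some path from $u$ to $t$ through exactly $\iv{a,b}$, and likewise for $G_s$. So every finite term in \eqref{eq:out} is the length of an $(s,t)$-TSP-path. By Lemmas~\ref{le:cdw} and~\ref{le:spiral}, it remains to show that \eqref{eq:out} is at most $C(\tau)$ for every spiral $\tau$.

Call an interval $\iv{a,b}$ \emph{good} if it is a suffix set of $\tau$ and $G_t(a,b,u)$ is at most the length of the corresponding final subpath, where $u$ is the first city of that subpath. The interval $I_{r+1}=\{t\}$ is good.

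Suppose that $I_{j+1}$ is good for some $j\in\iv{h+1,r}$. The set $I_j\setminus I_{j+1}$ is an interval at the end $z_{j-1}$ of $I_j$, and by (S2) it is the set of cities of a subpath. This subpath contains $z_{j-1}$, but neither $z_{j-2}$ nor $z_j$. Hence it is $\nu$-pyramidal if $z_{j-1}$ is the left end of $I_j$, and $\lambda$-pyramidal otherwise. By \eqref{eq:H}--\eqref{eq:GR}, $I_j$ is good. Consequently $I_{h+1}$ is good.

By (S1) and $s<t$, we have $I_{h-1}=\iv{1,p}$ and $I_{h+1}=\iv{q,n}$ with $s\le p<q\le t$. Any cities strictly between $p$ and $q$ are visited consecutively on the increasing run $R_h$. If there are such cities, we apply \eqref{eq:GL} once more. In either case $\iv{p+1,n}$ is good. Symmetrically, $G_s(1,p,v)$ is at most the length of the initial subpath on $I_{h-1}$, where $v$ is its last city. So the term of \eqref{eq:out} for this pair $(p,v)$ is at most $C(\tau)$.
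\qed

\section{Final remarks}
\label{sec:final}
Theorems~\ref{th:lower} and~\ref{th:upper} show that pure dynamic programming for the Path-TSP on Demidenko matrices takes $\Theta(n^4)$ operations in the worst case over $s$ and $t$. We have made no attempt to optimize the very small constant $\kappa$. Some dependence on the end cities, as in \eqref{eq:m}, is unavoidable: for $s=1$ and $t=n$ the only spiral is $\seq{1,2,\ldots,n}$.

The bound $\Omega(n^4)$ also holds for shortest Hamiltonian paths whose end cities are not prescribed. Take $s=1$ and $t=\lceil n/2\rceil$, and in Step~1 choose $\alpha_s$ and $\alpha_t$ larger than all other $\alpha_v$. Then a Hamiltonian path with any other pair of ends is strictly longer under $A$ than the paths of $\mathcal F$. For large $\theta$ it is not optimal anywhere on $U+\theta A$, and the rest of the proof is unchanged.

Our lower bound concerns the model of Definition~\ref{def:dp}. It shows that an algorithm with $o(n^4)$ operations has to leave this model, for example by subtracting or by letting the data decide which subproblems are solved. It places no limit on such algorithms. The proof also relies on large distances and on the freedom to add sum matrices. It would be interesting to know the cost of pure dynamic programming on subclasses without this freedom, such as the anti-Robinson matrices, whose relation to Demidenko matrices is studied in~\cite{CDW2}.

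\end{document}
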